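# The Minimax Regret of Bandits with Analytic Neural Network Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are a standard reward model in bandit optimization. Yet for narrow networks, regret bounds of the form $\mathrm{poly}(d)\sqrt T$ have required a single neuron, polynomial activations, or non-degenerate weights. We remove these restrictions. Take any fixed hidden layers with analytic activations, bounded weights and a linear output, and let the actions range over the unit ball of $\mathbb R^d$. For $T\ge\mathrm{poly}(d)$, the minimax regret is $\tilde\Theta\big(\sqrt{d^{\max(r,2)}T}\big)$. Here $r$ is an integer that measures how flat the network can be along a line, and it is always finite. For example, $k$ sine neurons have regret $\tilde\Theta(d^k\sqrt T)$, and two tanh neurons have regret $\tilde\Theta(d^{3/2}\sqrt T)$. We also construct an analytic model with regret $\tilde O(d\sqrt T)$ and superpolynomial eluder dimension.

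## 1 Introduction

Linear bandits on the unit ball have minimax regret $\tilde\Theta(d\sqrt T)$ (Lattimore & Szepesvári, 2020). Sharp results are also known for phase retrieval (Lattimore & Hao, 2021), structured low-rank polynomials (Huang et al., 2021), and one neuron with a known link (Rajaraman et al., 2024). In contrast, a single ReLU unit can require exponentially many samples (Dong et al., 2021). This leaves open the case of ordinary smooth networks. *Is $\mathrm{poly}(d)\sqrt T$ regret possible with no condition on the weights except boundedness, and what is the right power of $d$?*

There are three difficulties. First, neurons can nearly cancel, so the weights are not identifiable and the gradient may carry almost no signal. Second, linearizing by polynomial approximation takes $d^{O(\log T)}$ features. Third, $\sqrt T$ regret requires exploring within sets of near-optimal actions, which may be thin and nonconvex. We make the following contributions.

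1. **Minimax regret for every analytic architecture.** We define the flatness order $r$ and prove that it is finite. We show that the minimax regret is $\tilde\Theta\big(\sqrt{d^{\max(r,2)}T}\big)$ (Theorem 3.2).

2. **Uniform estimation from noisy queries.** Every such network can be learned to sup-norm error $\varepsilon$ from $\tilde O(d^{\max(r,2)}/\varepsilon^2)$ adaptive queries (Theorem 3.1).

3. **A separation from the eluder dimension.** An analytic architecture can have eluder dimension superpolynomial in $d$ and $\log(1/\varepsilon)$. The same example shows that the ball cannot be replaced by an arbitrary subset of it (Proposition 1).

Two steps may be useful elsewhere. One reduces exploration of a near-optimal set to estimation on polylogarithmically many balls inside it. The other is a determinant potential that measures progress in subspace learning without an eigenvalue gap. Earlier work is discussed in Appendix A.

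## 2 Slice-elimination framework

### 2.1 Analytic architectures

**Model.** Let $|\cdot|$ be the Euclidean norm and $B^n$ the unit ball of $\mathbb R^n$. An *architecture* consists of a cube $\Omega=[-R,R]^k$, a compact box $\Phi\subset\mathbb R^q$, and a function $g:\Omega\times\Phi\to\mathbb R$. It defines the following classes of functions on $B^n$:
$$\mathcal F_n=\{x\mapsto g(b+Wx,\phi):\ |b_i|+|w_i|\le R\ \text{ for } i\le k,\ \phi\in\Phi\}.$$
The rows $w_i$ of $W$ are the first-layer weights, and $\phi$ collects the later layers. The learner knows $g$, but not $b$, $W$ or $\phi$.

**Assumption 1.** The function $g$ is real-analytic on a neighborhood of $\Omega\times\Phi$, and some member of $\mathcal F_1$ is nonconstant.

This covers networks of any depth built from tanh, sigmoid, softplus, GELU, sine or softmax units.

**Closure properties.** We use three immediate facts.

- **(P1)** If $f\in\mathcal F_d$ and $L$ is affine with $L(B^n)\subset B^d$, then $f\circ L\in\mathcal F_n$.
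- **(P2)** Each $f$ depends only on the projection of $x$ onto its *index space* $\mathrm{span}(w_1,\dots,w_k)$.
- **(P3)** The differences $f-f'$ form the classes $\mathcal F'_n$ of the architecture $g(y,\phi)-g(y',\phi')$, which also satisfies Assumption 1.

**Conventions.** Positive constants $c,C$ depend only on the architecture and may change between uses. The notation $\tilde O$ hides a constant and a power of a logarithm of the problem parameters, both depending only on the architecture. We write $\Pi_V$ for orthogonal projection, identify subspaces with Euclidean spaces, and give multilinear forms the operator norm. Finally, $\mathrm{osc}(F)=\sup_{B^n}|F-F(0)|$.

### 2.2 Bandit problem setup

In round $t$ the learner chooses $x_t\in B^d$ and observes $f(x_t)+\xi_t$, where $f\in\mathcal F_d$ and the $\xi_t$ are independent standard Gaussians. Put $\mathrm{gap}_f(x)=\max_{B^d}f-f(x)$.

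**Definition 1.** The **minimax regret** is
$$\mathfrak R(d,T)=\inf_{\text{learner}}\ \sup_{f\in\mathcal F_d}\ \mathbb E\sum_{t=1}^T\mathrm{gap}_f(x_t).$$

### 2.3 Flatness order

**Definition 2.** The **flatness order** is the least integer $r\ge1$ for which there is a constant $C_0$ with
$$\mathrm{osc}(h)\le C_0\max_{1\le p\le r}|h^{(p)}(0)|\qquad\text{for all }h\in\mathcal F_1.$$
We write $\bar r=\max(r,2)$, and $r'$ for the flatness order of the architecture in (P3).

The definition involves only networks with a scalar input, so $r$ does not depend on $d$.

**Lemma 1.** *The flatness order is finite. Moreover, for each $j\ge1$ there is $C_j$ such that $\|h^{(j)}\|_\infty\le C_j\,\mathrm{osc}(h)$ for all $h\in\mathcal F_1$.*

### 2.4 From estimation to regret

We first consider an idealized learner that has a **ball estimator with exponent $\beta$**. Given $\varepsilon,\delta\in(0,1/2]$, such an estimator makes $\tilde O((n+1)^\beta/\varepsilon^2)$ noisy queries to any $F\in\mathcal F_n$. It returns $\hat F$ with $\|\hat F-F\|_\infty\le\varepsilon$, with probability at least $1-\delta$.

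A *cylinder* is a set $A=\{x\in B^d:\Pi_Ux\in A_0\}$, where $\dim U\le k$ and $A_0\subset U\cap B^d$ is compact and nonempty. By (P2), the near-optimal sets of every $f\in\mathcal F_d$ are cylinders. For $u\in A_0$, put $\rho(u)=\sqrt{1-|u|^2}$ and define the *slice*
$$f^u(z)=f(u+\rho(u)z),\qquad z\in U^\perp,\ |z|\le1.$$
Slices belong to the same architecture by (P1), and querying a slice uses only actions in $A$.

**Lemma 2.** *For every cylinder $A$ and $\varepsilon\in(0,1/2]$, there are $D\le C\log^{k+1}(1/\varepsilon)$ points $u_1,\dots,u_D\in A_0$ such that all $f,f'\in\mathcal F_d$ satisfy*
$$\sup_A|f-f'|\le D\max_{a\le D}\|f^{u_a}-f'^{u_a}\|_\infty+\varepsilon.$$

> **Algorithm 1: Slice elimination**
>
> Set $A_1=B^d$ and $\mathcal C_0=\mathcal F_d$. For $\ell=1,\dots,\lceil\log_2T\rceil$, with $\varepsilon_\ell=2^{-\ell}$:
> 1. Apply Lemma 2 to $(A_\ell,\varepsilon_\ell)$ to obtain $u_1,\dots,u_D$.
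> 2. Estimate each $f^{u_a}$ by $\hat F_a$, with accuracy $\varepsilon_\ell/(2D)$ and failure probability $1/(2T^2)$.
> 3. Set $\mathcal C_\ell=\{f'\in\mathcal C_{\ell-1}:\|f'^{u_a}-\hat F_a\|_\infty\le\varepsilon_\ell/(2D)\text{ for all }a\}$.
> 4. Choose any $\hat f\in\mathcal C_\ell$ and set $A_{\ell+1}=\{x\in B^d:\mathrm{gap}_{\hat f}(x)\le8\varepsilon_\ell\}$.
>
> Stop after $T$ rounds. Spend any remaining rounds in the last set. If some $\mathcal C_\ell$ is empty, play arbitrarily.

**Lemma 3.** *Given a ball estimator with exponent $\beta$, Algorithm 1 has expected regret $\tilde O(\sqrt{d^\beta T})$.*

It remains to construct an estimator with exponent $\bar r$.

## 3 Provable guarantees for analytic neural bandits

### 3.1 Finding one relevant direction

A random unit vector has correlation about $d^{-1/2}$ with the index space. Estimating a full gradient of a degree-$p$ term at that correlation would cost $d^{p+1}$ queries. We save a factor of $d$ by raising the correlation gradually, using few probe directions while the signal is weak.

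Let $\eta=c_\eta/\log(2d)$ for a small constant $c_\eta$. For $F\in\mathcal F_n$ with $1\le n\le d$, and unit vectors $v_1,\dots,v_p$, define the mixed difference
$$M(v_1,\dots,v_p)=\Big(\frac p{\eta^2}\Big)^p\sum_{I\subset[p]}(-1)^{p-|I|}F\Big(\frac{\eta^2}p\sum_{i\in I}v_i\Big).$$

> **Algorithm 2: Direction$(F,p,\gamma)$**
>
> Draw $v_1,\dots,v_p$ independently and uniformly from the unit sphere. For each stage $j=1,\dots,J=\lfloor\log_2n\rfloor+1$, and each slot $i=1,\dots,p$:
> 1. Draw $m_j=\lceil2^j\eta^{-4}\rceil$ independent uniform unit vectors $e_l$.
> 2. For each $l$, evaluate $M$ with $e_l$ in slot $i$. Average repeated queries until the result $y_l$ has noise variance at most $\sigma_j^2$, where $\sigma_j=\eta^2\gamma\rho_{j-1}^{p-1}/\sqrt n$ and $\rho_j=\eta^2\sqrt{2^j/n}$.
> 3. Set $\tilde v=(n/m_j)\sum_ly_le_l$ and replace $v_i$ by $\tilde v/|\tilde v|$.
>
> Return $v_1$.

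**Lemma 4.** *For $p\le r$ and $\gamma\in(0,1]$, Algorithm 2 makes $\tilde O(d^{\bar r}/\gamma^2)$ queries. Suppose that $S=D^pF(0)$ satisfies $\|S\|\ge\max\{\gamma,\mathrm{osc}(F)/C_0\}$. Then, with probability at least $c$, the output $v$ satisfies*
$$\|S(v,\cdot,\dots,\cdot)\|\ge\eta^2\|S\|/4.$$

### 3.2 Uniform estimation

Some directions become visible only after others are known. We therefore run Algorithm 2 at a random anchor in the subspace $V$ found so far. Let $\mu_V$ be the law of $tZ$, where $t$ is uniform on $[-1,1]$ and $Z$ is an independent uniform unit vector of $V$. For $V=\{0\}$, it is the point mass at $0$.

> **Algorithm 3: Ball estimator**
>
> Set $L=\log(2d/(\varepsilon\delta))$, $K=\lceil CL^5\rceil$, $\gamma=c\varepsilon K^{-r'/2}$ and $V=\{0\}$.
> 1. Repeat $K$ times, or until $V=\mathbb R^d$: draw $u\sim\mu_V$ and a uniform $p\in[r]$, let $F_u(z)=F((u+z)/2)$ on the unit ball of $V^\perp$, and add Direction$(F_u,p,\gamma)$ to $V$.
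> 2. Fit $\hat F$ to $F$ on the unit ball of $V$ (Appendix D.2), and return $\hat F\circ\Pi_V$.

**Theorem 3.1 (Uniform estimation).** *For every $F\in\mathcal F_d$, Algorithm 3 makes $\tilde O(d^{\bar r}/\varepsilon^2)$ queries. With probability at least $1-\delta$, its output is within $3\varepsilon$ of $F$ on $B^d$.*

**Remark 1.** Differences of networks can be flatter than single networks. Their order $r'$ enters only through powers of $\dim V\le K$, so it affects only logarithmic factors.

### 3.3 Minimax regret

The lower bound rests on the fact that an architecture of order $r$ imitates a monomial of degree $r$ at every small amplitude.

**Lemma 5.** *There are $a,\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, some $h\in\mathcal F_1$ and $s\in\{-1,1\}$ satisfy*
$$\sup_{|t|\le1}|h(t)-h(0)-s\varepsilon t^r|\le C\varepsilon^{1+a}.$$

**Theorem 3.2 (Minimax regret).** *Under Assumption 1, for all $d$ and $T$,*
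$$\mathfrak R(d,T)\le C\sqrt{d^{\bar r}T}\,\log^C(2dT).$$
*If $\mathcal F_1$ is closed under negation, then for all $d\ge2$ and $T\ge Cd^C$,*
$$\mathfrak R(d,T)\ge c\sqrt{d^{\bar r}T}.$$

**Remark 2.** Closure under negation holds whenever the output layer is linear with symmetric weight bounds. In that case, Lemma 3 and the lower bound show that the exponent in Theorem 3.1 is also optimal.

### 3.4 Eluder dimension and the action set

The $\varepsilon$-eluder dimension (Russo & Van Roy, 2013) is at least $N$ if there are points $x_1,\dots,x_N$ and differences $G_1,\dots,G_N$ of class members with $\sum_{l<i}G_i(x_l)^2\le\varepsilon^2<G_i(x_i)^2$ for all $i$.

**Proposition 1.** *There is an architecture with $k=2$ and $r\le2$, and a sequence of tuples $(d,\varepsilon,T,N)$, such that:*

1. *$N$ eventually exceeds every polynomial in $d$, $\log(1/\varepsilon)$ and $\log T$.*
2. *The $\varepsilon$-eluder dimension of $\mathcal F_d$ is at least $N$.*
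3. *On some finite action set contained in $B^d$, the minimax regret at horizon $T$ is at least $c\sqrt{NT}$.*

On the full ball, the same class has regret $\tilde O(d\sqrt T)$. So Theorem 3.2 cannot be obtained by bounding the eluder dimension.

## 4 Examples

**Proposition 2.** *The following hold. The last four rows concern two-layer networks $\sum_{i\le k}a_i\sigma(\langle w_i,x\rangle+b_i)$ with $|a_i|\le1$ and $R\ge2$.*

| Reward | Flatness order | Minimax regret for $T\ge Cd^C$ |
|---|---|---|
| Degree-$p$ polynomial in $k$ affine forms, coefficients in $[-1,1]$ | $p$ | $\tilde\Theta(\sqrt{d^{\max(p,2)}T})$ |
| $\sigma=\exp$ | $k$ | $\tilde\Theta(\sqrt{d^{\max(k,2)}T})$ |
| $\sigma=\sin$ | $2k$ | $\tilde\Theta(d^k\sqrt T)$ |
| $\sigma=\tanh$, $k=2$ | $3$ | $\tilde\Theta(d^{3/2}\sqrt T)$ |
| $\sigma=\tanh$, any $k$ | $2k-1\le r\le2^k-1$ | $\tilde\Theta(\sqrt{d^{\bar r}T})$ |

## 5 Conclusion and future directions

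For every fixed analytic network with a linear output, a single one-dimensional invariant determines how the minimax regret on the ball grows with the input dimension. The result has three limitations. The constants come from compactness and are not explicit. The algorithms search over function classes, and we make no claim about running time. The lower bound needs a polynomially long horizon. Natural next questions are the rate at shorter horizons and the exact flatness order of tanh networks with three or more neurons.

# Appendix

Appendix A reviews earlier work. Appendix B proves the analytic facts, including Lemmas 1 and 5. Appendix C proves the reduction to estimation, and Appendix D analyzes the estimator. Appendix E completes the minimax theorem, and Appendix F proves the two propositions.

## A Related work

**Non-concave bandits.** The closest work is Huang et al. (2021). They obtain the rate $\sqrt{d^pT}$ for structured polynomials, such as sums of $p$-th powers of orthogonal linear forms, using zeroth-order power iterations. Monomials are the hard instances there as well. Lattimore & Hao (2021) and Rajaraman et al. (2024) build up correlation with one hidden direction gradually. Algorithm 2 adapts these two ideas. Our theorem needs neither polynomial structure nor orthogonality.

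**Neural bandits.** Zhou et al. (2020) treat very wide networks through the effective dimension of a kernel. Dong et al. (2021) find approximate local maxima of smooth networks. Liu & Wang (2023) and Xu et al. (2024) obtain $\sqrt T$ regret under curvature or separation conditions on the unknown parameters.

**Multi-index models.** Fornasier et al. (2012) and Djolonga et al. (2013) recover an index space from queries when the gradient covariance is well conditioned. The flatness order plays a role like that of the information exponent (Ben Arous et al., 2021), but it is uniform over an architecture, including its degenerate limits.

**Eluder dimension.** Exponential lower bounds are known for ReLU units (Dong et al., 2021; Li et al., 2022). Bakhtiari et al. (2026) give lower bounds for generalized linear models. Proposition 1 also uses nearly orthogonal vectors, but keeps both the analytic link and the weight bound fixed.

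## B Preliminaries on analytic families

We use four standard results.

- **(F1)** The ring of real-analytic germs at a point is Noetherian and local. By Krull's theorem, $\bigcap_n(I+\mathfrak m^n)=I$ for every ideal $I$, where $\mathfrak m$ is the maximal ideal.
- **(F2)** Suppose $e(\varepsilon)$ is defined by a first-order formula from polynomials and analytic functions restricted to compact boxes. Then, as $\varepsilon\downarrow0$, it is either eventually zero or asymptotic to a nonzero multiple of a rational power of $\varepsilon$ (van den Dries & Miller, 1996).
- **(F3)** Uniformly in $\phi$, the function $g(\cdot,\phi)$ is within $Ce^{-cN}$ on $\Omega$ of a polynomial of degree at most $N$. This follows by truncating its Chebyshev expansion, since $g$ extends holomorphically to a neighborhood of $\Omega\times\Phi$.
- **(F4)** Let $e$ be a uniform unit vector in $\mathbb R^n$, and let $\Pi$ be a projection of rank between $1$ and $k$. Then $\mathbb Eee^\top=I/n$, $\mathbb E|\Pi e|^4\le3k^2/n^2$, and $\mathbb E\langle e,x\rangle^{2r}\le(2r-1)!!/n^r$ for $|x|\le1$. By Paley–Zygmund, $|\Pi e|\ge1/(2\sqrt n)$ with probability at least $3/16$. The direction of $\Pi e$ is uniform and independent of its length.

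### B.1 Proof of Lemma 1

The argument is the classical one based on the Bautin ideal (see Françoise & Yomdin, 1997). Parametrize $\mathcal F_1$ by $\theta=(b,w,\phi)$ in a compact set $\Theta$, and put $H(\theta,t)=g(b+wt,\phi)-g(b,\phi)$. Near any $(\theta_0,\tau_0)\in\Theta\times[-1,1]$, expand
$$H(\theta,\tau+t)=\sum_{p\ge0}c_p(\theta,\tau)t^p,\qquad c_p=\partial_t^pH/p!.$$
By (F1), finitely many germs $c_0,\dots,c_s$ generate the ideal of all the $c_p$. Every partial sum lies in the ideal that they generate among germs in $(\theta,\tau,t)$, and the remainder after $n$ terms lies in $\mathfrak m^n$. Hence, on a neighborhood of $(\theta_0,\tau_0,0)$,
$$H(\theta,\tau+t)=\sum_{p\le s}c_p(\theta,\tau)Q_p(\theta,\tau,t)$$
with $Q_p$ analytic. Differentiate in $t$ and cover $\Theta\times[-1,1]$ by finitely many compact neighborhoods of this kind. We obtain $s\ge1$ and $t_0>0$ such that, for every $j\ge0$,
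$$|\partial_t^jH(\theta,\tau+t)|\le C_j\max_{0\le p\le s}|\partial_t^pH(\theta,\tau)|\qquad(\theta\in\Theta,\ |\tau|\le1,\ |t|\le t_0).$$
Apply this at most $\lceil1/t_0\rceil$ times, starting from $\tau=0$. With $\nu=\max_{1\le p\le s}|h^{(p)}(0)|$, it gives
$$\|(h-h(0))^{(j)}\|_\infty\le C_j\nu.\tag{1}$$
The case $j=0$ proves $r\le s$.

By equivalence of norms, the degree-$s$ Taylor polynomial of $h-h(0)$ has supremum at least $c\nu\alpha^s$ on $[-\alpha,\alpha]$, for $\alpha\le1$. By (1), the remainder there is at most $C\nu\alpha^{s+1}$. A small constant $\alpha$ therefore gives $\nu\le C\,\mathrm{osc}(h)$. Substituting in (1) proves the second claim. ∎

### B.2 Inequalities in every dimension

**Lemma 6.** *For every $n$ and $F\in\mathcal F_n$:*

1. $\mathrm{osc}(F)\le C_0\max_{1\le p\le r}\|D^pF(0)\|$.
2. $\|D^jF(x)\|\le C_j\,\mathrm{osc}(F)$ *for $j\ge1$ and $|x|\le1/2$.*
3. $\|F\|_\infty\le C\sup_{|x|\le1/2}|F(x)|$.
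4. *If $X\sim\mu_{\mathbb R^n}$, then $|F(X)|\ge c\max(n,1)^{-r/2}\|F\|_\infty$ with probability at least $c$.*

*Proof.* For item 1, apply Definition 2 on each diameter. For item 2, apply Lemma 1 to $t\mapsto F(x+te/2)$ for each unit vector $e$, and polarize. For item 3, combine item 1 for $F$ with item 2 for $F(\cdot/2)$.

Item 4 is trivial for constant $F$. Otherwise, choose $p\le r$ such that $S=D^pF(0)$ has $\|S\|\ge\mathrm{osc}(F)/C_0$. On the unit sphere of the index space, $z\mapsto|S(z,\dots,z)|$ has maximum at least $c\|S\|$ and is $p\|S\|$-Lipschitz. That space has dimension at most $k$. Write $X=tZ$. By (F4), with probability at least $c$, the function $h(t)=F(tZ)$ satisfies
$$|h^{(p)}(0)|\ge cn^{-r/2}\,\mathrm{osc}(F).$$
On this event, Lemma 1 gives
$$\|h\|_\infty\ge\max\{|F(0)|,\mathrm{osc}(h)/2\}\ge cn^{-r/2}\|F\|_\infty.$$
It also gives $\|h'\|_\infty\le C\|h\|_\infty$. Hence $|h|\ge\|h\|_\infty/2$ on an interval of length at least $c$. ∎

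### B.3 Proof of Lemma 5

Define
$$e(\varepsilon)=\varepsilon^{-1}\min_{h\in\mathcal F_1,\ s=\pm1}\ \sup_{|t|\le1}|h(t)-h(0)-s\varepsilon t^r|.$$
By (F2), it suffices to prove $\liminf_{\varepsilon\downarrow0}e(\varepsilon)=0$.

By minimality of $r$, there are nonconstant $h_n\in\mathcal F_1$ and $\delta_n\to0$ with $|h_n^{(p)}(0)|\le\delta_n\,\mathrm{osc}(h_n)$ for $1\le p<r$. If $r=1$, take any fixed nonconstant member. For large $n$, Definition 2 forces $|h_n^{(r)}(0)|\ge\mathrm{osc}(h_n)/C_0$.

Fix $\alpha\in(0,1]$ and put $\varepsilon=|h_n^{(r)}(0)|\alpha^r/r!\le C\alpha^r$. The function $t\mapsto h_n(\alpha t)$ belongs to $\mathcal F_1$. Taylor's theorem and Lemma 1 give
$$e(\varepsilon)\le C(\delta_n\alpha^{-r}+\alpha).$$
Let $n\to\infty$ and then $\alpha\to0$. ∎

## C Proofs for Section 2.4

### C.1 Proof of Lemma 2

Let $\psi(u)$ list the monomials of degree at most $N$ in $(u,\rho(u))$. Choose a maximum-volume basis $\psi(u_1),\dots,\psi(u_D)$ of the span of the compact set $\psi(A_0)$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). We have $D\le(N+1)^{k+1}$, and Cramer's rule gives
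$$\psi(u)=\sum_a\lambda_a(u)\psi(u_a),\qquad|\lambda_a(u)|\le1\quad(u\in A_0).$$
For fixed $f$ and $z$, (F3) shows that $u\mapsto f^u(z)$ is within $Ce^{-cN}$ of a linear function of $\psi(u)$. Therefore
$$\Big|f^u(z)-\sum_a\lambda_a(u)f^{u_a}(z)\Big|\le(D+1)Ce^{-cN}.$$
The right side is at most $\varepsilon/2$ for $N=\lceil C\log(1/\varepsilon)\rceil$. Apply this to $f$ and $f'$, noting that every point of $A$ has the form $u+\rho(u)z$. ∎

### C.2 Proof of Lemma 3

By Lemma 2, any two members of $\mathcal C_\ell$ differ by at most $2\varepsilon_\ell$ on $A_\ell$. We claim that
$$\{x:\mathrm{gap}_{f'}(x)\le8\varepsilon_\ell\}\subset A_\ell\qquad\text{for all }f'\in\mathcal C_{\ell-1}.\tag{2}$$
This holds for $\ell=1$. Assume it for $\ell$, and let $f',\hat f\in\mathcal C_\ell$. Both have their maximizers in $A_\ell$, so
$$|\mathrm{gap}_{f'}-\mathrm{gap}_{\hat f}|\le4\varepsilon_\ell\quad\text{on }A_\ell.\tag{3}$$
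If $\mathrm{gap}_{f'}(x)\le8\varepsilon_{\ell+1}=4\varepsilon_\ell$, then $x\in A_\ell$ by (2), and $x\in A_{\ell+1}$ by (3). This proves the claim. Applying (2) to $\hat f$ also gives $A_{\ell+1}\subset A_\ell$. By (3), every $f'\in\mathcal C_\ell$ thus has gap at most $12\varepsilon_\ell$ on $A_{\ell+1}$.

There are polylogarithmically many estimator calls, so failures contribute $O(1)$ to the expected regret. If no call fails, the true $f$ lies in every $\mathcal C_\ell$. Each round of phase $\ell$ then costs at most $C\varepsilon_\ell$, and the phase lasts at most $Q/\varepsilon_\ell^2$ rounds, with $Q=\tilde O(d^\beta)$. Rounds after the last phase cost at most $C/T$ each.

Splitting the phases according to whether $\varepsilon_\ell\ge\varepsilon$ bounds the regret by $C(Q/\varepsilon+\varepsilon T+1)$. Take $\varepsilon=\sqrt{Q/T}$. ∎

## D Proofs for Sections 3.1 and 3.2

### D.1 Proof of Lemma 4

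**Counting queries.** One noisy evaluation of $M$ uses $2^p$ queries and has variance $\tilde O(1)$. Since $\sigma_j\le1$ and $2^j\le2n$, stage $j$ uses
$$\tilde O(m_j/\sigma_j^2)=\tilde O\big(2^jn(n/2^j)^{p-1}/\gamma^2\big)=\tilde O(n^{\max(p,2)}/\gamma^2)$$
queries. There are $O(\log 2d)$ stages.

**Bounding the bias.** Let $\tau=\|S\|$, and let $\Pi$ project onto the index space of $F$. We have
$$M(v_1,\dots,v_p)=\int_{[0,1]^p}D^pF\Big(\frac{\eta^2}p\sum_is_iv_i\Big)[\Pi v_1,\dots,\Pi v_p]\,ds.$$
Lemma 6(2) and $\mathrm{osc}(F)\le C_0\tau$ give
$$|M(v_1,\dots,v_p)-S(v_1,\dots,v_p)|\le C\eta^2\tau\prod_i|\Pi v_i|.\tag{4}$$

**Initialization.** Define the quality of the current tuple as
$$\chi=\frac{|S(v_1,\dots,v_p)|}{\tau\prod_i|\Pi v_i|}.$$
By (F4), with probability at least $c$, every $|\Pi v_i|$ is at least $1/(2\sqrt n)\ge\rho_0$, and every $\Pi v_i/|\Pi v_i|$ is within $1/(2p)$ of the corresponding vector in a fixed maximizing tuple for $S$. On this event $\chi\ge1/2$. Condition on it.

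**One update.** Consider an update in stage $j$, say of slot 1. Suppose that $\chi\ge1/4$ and that all $|\Pi v_i|\ge\rho_{j-1}$. Put $\Lambda=\tau\prod_{i\ge2}|\Pi v_i|$, and define $a$ by $\langle a,z\rangle=S(z,v_2,\dots,v_p)$. Then
$$\Pi a=a,\qquad\chi\Lambda\le|a|\le\Lambda,\qquad\sigma_j\le\eta^2\Lambda/\sqrt n.$$
By (4), $y_l=\langle a,e_l\rangle+\zeta_l$, where the bias and noise together satisfy $\mathbb E\zeta_l^2\le C\eta^4\Lambda^2/n$. The pairs $(e_l,y_l)$ are independent and identically distributed.

By (F4), the average of the vectors $n\langle a,e_l\rangle\Pi e_l$ has mean $a$ and mean squared error at most $3k^2\Lambda^2/m_j$. Cauchy–Schwarz gives $\mathbb E|n\zeta_l\Pi e_l|\le C\eta^2\Lambda$. Hence
$$\mathbb E|\Pi\tilde v-a|\le C\eta^2\Lambda.$$
Moreover, $\mathbb Ey_l^2\le C\Lambda^2/n$ and $|\mathbb E\,y_le_l|^2\le\mathbb Ey_l^2/n$. Thus
$$\mathbb E|\tilde v|^2\le C\Lambda^2(1+n/m_j)\le C\Lambda^2n/2^j.$$
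By Markov's inequality, with probability at least $1-C\eta$,
$$|\Pi\tilde v-a|\le\eta\Lambda,\qquad|\tilde v|\le\eta^{-1}\Lambda\sqrt{n/2^j}.$$
On this event, the new quality is at least
$$\frac{\langle a,\Pi\tilde v\rangle}{\Lambda|\Pi\tilde v|}\ge\frac{|\Pi\tilde v|-\eta\Lambda}{\Lambda}\ge\chi-2\eta.$$
For $\eta\le1/8$, the new vector also satisfies $|\Pi v_1|\ge(\chi-\eta)\eta\sqrt{2^j/n}\ge\rho_j$.

**All updates.** There are $pJ$ updates. Choose $c_\eta$ so that $pJ\cdot C\eta\le1/2$ and $2pJ\eta\le1/4$. With conditional probability at least $1/2$, all updates succeed and $\chi\ge1/4$ throughout. At the end, $|\Pi v_1|\ge\rho_J\ge\eta^2$. Therefore $\|S(v_1,\cdot,\dots,\cdot)\|\ge\chi\tau|\Pi v_1|\ge\eta^2\tau/4$. ∎

### D.2 Proof of Theorem 3.1

Write $F(x)=g(b+Wx,\phi)$ and $\Delta(V)=\|F-F\circ\Pi_V\|_\infty$. If $V\subset V'$, then both $F(x)$ and $F(\Pi_{V'}x)$ are within $\Delta(V)$ of $F(\Pi_Vx)$. Hence
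$$\Delta(V')\le2\Delta(V).\tag{5}$$

**A random anchor exposes the residual.** Suppose an iteration starts with $\Delta(V)>\varepsilon$. The function $G=F-F\circ\Pi_V$ lies in $\mathcal F'_d$. By Lemma 6(3), $|G(x^*/2)|\ge c\varepsilon$ for some $x^*\in B^d$. Put $z^*=\Pi_{V^\perp}x^*$. On the unit ball of $V$, the function
$$u\mapsto F((u+z^*)/2)-F(u/2)=F_u(z^*)-F_u(0)$$
belongs to the difference architecture, and it equals $G(x^*/2)$ at $u=\Pi_Vx^*$.

By Lemma 6(4), $\mathrm{osc}(F_u)\ge cK^{-r'/2}\varepsilon$ with probability at least $c$. Choose the constant in $\gamma$ so that this bound is at least $C_0\gamma$. Lemma 6(1) then provides some $p\le r$ that satisfies the hypothesis of Lemma 4. So, with conditional probability at least $c$, the iteration returns a unit vector $v\perp V$ with
$$\|S(v,\cdot,\dots,\cdot)\|\ge\eta^2\tau/4,\qquad\text{where }S=D^pF_u(0)\text{ and }\tau=\|S\|\ge\gamma.\tag{6}$$
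Call such an iteration *successful*.

**Bounding the number of successes.** Choose unit vectors $z_2,\dots,z_p\in V^\perp$ that attain the norm in (6). By the chain rule,
$$S(z,z_2,\dots,z_p)=\langle\alpha,Wz\rangle\qquad(z\in V^\perp)$$
for some $\alpha\in\mathbb R^k$ with $|\alpha|\le C_*$, where $C_*$ depends only on the architecture. Set $\lambda=(\gamma/C_*)^2$ and
$$\Gamma_V=\lambda I_k+W\Pi_{V^\perp}W^\top.$$
Since $|\langle\alpha,Wz\rangle|\le\tau$ for all unit $z\in V^\perp$, we have $\alpha^\top\Gamma_V\alpha\le\gamma^2+\tau^2\le2\tau^2$. Cauchy–Schwarz and (6) yield
$$(Wv)^\top\Gamma_V^{-1}(Wv)\ge\frac{\langle\alpha,Wv\rangle^2}{\alpha^\top\Gamma_V\alpha}\ge\frac{\eta^4}{32}.$$
Adding $v$ to $V$ subtracts $(Wv)(Wv)^\top$ from $\Gamma_V$. A success therefore multiplies $\det\Gamma_V$ by at most $1-\eta^4/32$, and no iteration increases it. The determinant stays in $[\lambda^k,(\lambda+kR^2)^k]$. So the number of successes is at most
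$$N_0=32k\eta^{-4}\log(1+kR^2/\lambda)\le CL^4(L+\log K).$$

Now count the iterations that either succeed or start with $\Delta(V)\le\varepsilon$, including any skipped because $V=\mathbb R^d$. This count stochastically dominates a $\mathrm{Binomial}(K,c)$ variable. If the constant in $K$ is large, it exceeds $N_0$ with probability at least $1-\delta/2$. In that case some iterate has $\Delta(V)\le\varepsilon$, and by (5) the final subspace has $\Delta(V)\le2\varepsilon$.

**Fitting on the subspace.** Let $\kappa=cK^{-r'/2}\le1$ be the factor given by Lemma 6(4) for differences on $V$, and put $\varepsilon'=\kappa\varepsilon/3$. Since $g$ is Lipschitz and $\dim V\le K$, the class on $V$ has a sup-norm $\varepsilon'$-net $\mathcal N$ with $\log|\mathcal N|\le CK\log(1/\varepsilon')$.

Draw $\lceil C\log(4|\mathcal N|/\delta)\rceil$ points from $\mu_V$. By Lemma 6(4) and a union bound, with probability at least $1-\delta/4$, every $F'\in\mathcal N$ satisfies
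$$\max_{\text{sample}}|F'-F|\ge\kappa\sup_{V\cap B^d}|F'-F|.$$
Estimate $F$ at all the sample points to accuracy $\varepsilon'$, with total failure probability $\delta/4$. This takes $\tilde O(\varepsilon^{-2})$ queries. Let $\hat F\in\mathcal N$ be within $2\varepsilon'$ of all the estimates. Such an element exists because $\mathcal N$ is a net. It is within $3\varepsilon'$ of $F$ on the sample, and hence within $\varepsilon$ on $V\cap B^d$.

The total error is at most $\varepsilon+\Delta(V)\le3\varepsilon$. The $K$ calls to Algorithm 2 use $\tilde O(d^{\bar r}/\varepsilon^2)$ queries. ∎

## E Putting it together: proof of Theorem 3.2

**Upper bound.** Theorem 3.1, run with accuracy $\varepsilon/3$, is a ball estimator with exponent $\bar r$. In dimension zero, a sample mean suffices. Apply Lemma 3.

**Lower bound for monomials.** Fix a learner. Put $\varepsilon=\kappa\sqrt{d^{\bar r}/T}$ for a constant $\kappa$ chosen below. For $T\ge Cd^C$ we have $\varepsilon<\varepsilon_0$. Take $h$ from Lemma 5. By closure under negation, we may assume $s=1$. For each unit vector $w$, define
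$$f_w(x)=h(\langle w,x\rangle),\qquad\tilde f_w(x)=h(0)+\varepsilon\langle w,x\rangle^r.$$
Then $f_w\in\mathcal F_d$ by (P1). Let $P_w$, $\tilde P_w$ and $P_0$ be the laws of the interaction under $f_w$, $\tilde f_w$ and the constant reward $h(0)$. Put
$$Y_w=\varepsilon\sum_{t\le T}(1-\langle w,x_t\rangle^r)\in[0,2\varepsilon T].$$
We claim that $\mathbb E_{\tilde P_w}Y_w\ge\varepsilon T/4$ for some $w$.

For $r=1$, take $\kappa=1/\sqrt{48}$. The claim is then Theorem 24.2 of Lattimore & Szepesvári (2020). That theorem states that, for $d\le2T$, every learner on $B^d$ has regret at least $d\sqrt T/(16\sqrt3)$ against some linear reward with squared norm $d^2/(48T)$.

For $r\ge2$, draw $w$ uniformly. By (F4),
$$\mathbb E_w\,\mathrm{KL}(P_0\|\tilde P_w)=\frac{\varepsilon^2}2\sum_t\mathbb E_{P_0}\mathbb E_w\langle w,x_t\rangle^{2r}\le C\kappa^2.$$
For small $\kappa$, Pinsker's inequality gives $\mathbb E_w\mathrm{TV}(P_0,\tilde P_w)\le1/8$. Also, $\mathbb E_w|\langle w,x\rangle|^r\le1/d\le1/2$, so $\mathbb E_w\mathbb E_{P_0}Y_w\ge\varepsilon T/2$. Hence $\mathbb E_w\mathbb E_{\tilde P_w}Y_w\ge\varepsilon T/4$, which proves the claim.

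**Transfer to the network.** Lemma 5 gives $\|f_w-\tilde f_w\|_\infty\le C\varepsilon^{1+a}$. Thus
$$\mathrm{TV}(P_w,\tilde P_w)\le C\sqrt T\varepsilon^{1+a}\le Cd^{\bar r/2}\varepsilon^a.$$
For $T\ge Cd^C$, this distance is at most $1/32$, and $\|f_w-\tilde f_w\|_\infty\le\varepsilon/32$. The regret under $f_w$ is then at least
$$\mathbb E_{P_w}Y_w-\frac{\varepsilon T}{16}\ge\frac{\varepsilon T}4-\frac{\varepsilon T}{16}-\frac{\varepsilon T}{16}=\frac\kappa8\sqrt{d^{\bar r}T}.\qquad∎$$

## F Proofs of the propositions

### F.1 Proof of Proposition 1

**The architecture.** Let $m_1=2$, $m_{j+1}=2^{m_j}$ and $R=1/2$. Define
$$g(y_1,y_2)=y_2+\psi(y_1),\qquad\psi(y)=\sum_{a\ge1}y^{m_a}.$$
On $[-1/2,1/2]$ we have $2\le\psi''\le C$. So every $h\in\mathcal F_1$ satisfies $\|h''\|_\infty\le C|h''(0)|$, and $r\le2$.

**The instances.** Fix $j$, and put $m=m_{j+1}$, $N=2^m$ and $s=1/(2\sqrt{j+1})$. Random signs and Hoeffding's inequality give unit vectors $z_1,\dots,z_N\in\mathbb R^{12m}$ with $|\langle z_i,z_l\rangle|\le1/2$ for $i\ne l$. Define unit vectors
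$$x_l=(j+1)^{-1/2}\big(z_l,z_l^{\otimes m_1},\dots,z_l^{\otimes m_j}\big)\in\mathbb R^d.$$
Here $\log d=O(m_j\log m)=O(\log^2m)$. Let $f_i$ have zero biases and weights
$$w_1=\sqrt{j+1}\,(sz_i,0,\dots,0),\qquad w_2=-\sqrt{j+1}\,\big(0,(sz_i)^{\otimes m_1},\dots,(sz_i)^{\otimes m_j}\big).$$
Both have norm at most $1/2$, so $f_i\in\mathcal F_d$. The first $j$ terms of $\psi$ cancel, leaving
$$f_i(x_l)=\sum_{a>j}(s\langle z_i,z_l\rangle)^{m_a}.$$
This equals $\mu=\sum_{a>j}s^{m_a}\in[s^m,2s^m]$ when $i=l$. Otherwise it lies in $[0,2^{-m}\mu]$.

**Eluder dimension.** The zero function is in $\mathcal F_d$, and $\sum_{l\ne i}f_i(x_l)^2\le2^{-m}\mu^2\le\mu^2/4$. This proves item 2 with $\varepsilon=\mu/2$.

**Regret.** Restrict the actions to $\{x_1,\dots,x_N\}$ and let $T=\lfloor N/(32\mu^2)\rfloor$. Let $P_i$ and $P_0$ be the laws of the interaction under $f_i$ and under zero reward. Since $\sum_if_i(x_l)^2\le2\mu^2$, the average of $\mathrm{KL}(P_0\|P_i)$ over $i$ is at most $T\mu^2/N\le1/32$. The average total variation distance is therefore at most $1/8$.

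So for some $i$, the expected fraction of rounds in which $x_i$ is played under $P_i$ is at most $1/N+1/8$. Every other round costs at least $3\mu/4$. The regret is at least $c\mu T\ge c\sqrt{NT}$, which proves item 3.

Finally, $\log(1/\varepsilon)$ and $\log T$ are $O(m^2)$, while $d=e^{O(\log^2m)}$ and $N=2^m$. Letting $j\to\infty$ proves item 1. ∎

### F.2 Proof of Proposition 2

All these classes are closed under negation, so by Theorem 3.2 it suffices to bound $r$. We use two observations.

- If a nonconstant $h\in\mathcal F_1$ has $h'(0)=\dots=h^{(s-1)}(0)=0$, then $r\ge s$.
- If $y$ solves a monic linear differential equation of order $s$ with bounded constant coefficients, then $\|y\|_\infty\le C\max_{0\le p<s}|y^{(p)}(0)|$ on $[-1,1]$.

**Polynomials.** Every $h$ has degree at most $p$, and the class contains a nonzero multiple of $t^p$.

**Exponential.** The equation $\prod_i(\partial_t-w_i)h'=0$ gives $r\le k$. For distinct nonzero $w_i$, some nonzero coefficient vector satisfies the $k-1$ linear conditions $h'(0)=\dots=h^{(k-1)}(0)=0$. The resulting $h$ is nonconstant.

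**Sine.** The equation $\prod_i(\partial_t^2+w_i^2)h'=0$ gives $r\le2k$. Fix distinct $w_i\in(0,R-\pi/2)$. The class contains every sufficiently small element of the $2k$-dimensional span of the functions $\sin w_it$ and $\cos w_it$. Some nonzero element satisfies the $2k-1$ vanishing conditions, and it is nonconstant.

**Tanh.** Put $P(t)=\prod_i\cosh(b_i+w_it)\ge1$. The function $(h-h(0))P$ is a combination of the $2^k$ exponentials $e^{(\pm w_1\pm\dots\pm w_k)t}$. It therefore solves an equation of order $2^k$ with bounded coefficients. Leibniz's rule then gives $r\le2^k-1$.

For the lower bound, take zero biases and distinct positive $w_i$. The functions $\tanh w_it$ are odd. They are linearly independent, as one sees from their poles nearest the origin. Some nontrivial combination has vanishing derivatives of orders $1,3,\dots,2k-3$ at $0$. Hence $r\ge2k-1$. ∎
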